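# Learning Linear Utility Functions With an Imprecise Inverse of the Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actively learning a linear utility $w^T\phi(x)$ from pairwise comparisons requires candidates with prescribed features, and existing guarantees assume that the embedding $\phi$ can be inverted to arbitrary precision. We ask how much can be learned when the inverse is accurate to only $b$ bits in each of the $m$ features. In the worst case over $w$, the answer is about $b$ bits of each weight. For typical $w$, however, every such inverse yields $m(b-O(1))$ bits of each weight, with an optimal number of queries up to a constant factor. Rounding to a grid allows no more than $m(b+O(1))$ bits. We then turn to computation. On the grid we recover $\Omega(\min\{mb,(b+\log m)^2\})$ bits in polynomial time, and we show that for $b$ a power of $m$, improving the exponent $2$ would break a standard lattice assumption. Precise inversion is thus needed for computational reasons long before it is needed for statistical ones.

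## 1 Introduction

Reward models are commonly learned by asking people which of two options they prefer. A basic model of this process gives each option $x$ the utility $w^T\phi(x)$, where $\phi$ is a known embedding into $[0,1]^m$ and $w$ is an unknown probability vector. Ge, Juba and Vorobeychik [1] showed that passive data may leave $w$ undetermined, whereas $O(m\log(\sqrt m/\varepsilon))$ actively chosen comparisons estimate it to error $\varepsilon$.

Their learner designs queries in feature space, so it must find options that have the desired features. Both of their active learning theorems assume that $\phi$ can be inverted to arbitrary precision, and they name this step as a limitation. It is indeed a strong assumption. A generative model hits a target embedding only roughly, and the attributes of a product or a patient often have only a few levels.

Our question is *how accurately a utility can be learned from an inverse of fixed precision*. One might expect that precision $c$ limits the error to about $c$. This is true in the worst case, but far from true for typical weights. Our main result (Theorem 5) is that, for an absolute constant $C$ and **every** inverse of precision $c$, a learner with $O(m\log\frac{m}{\varepsilon\delta})$ queries achieves error $\varepsilon$ on all but a

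$$\delta+\frac{(Cc)^m}{\varepsilon}$$

fraction of the weight vectors. The errors of the inverse may be adversarial. In particular, a small constant precision suffices for error exponentially small in $m$. The threshold $\varepsilon=\Theta(c)^m$ is optimal (Theorem 4).

This learner takes exponential time, which is unavoidable for a black-box inverse (Theorem 9). We therefore also study features that lie on a grid. Here a polynomial-time learner can square the number of bits, and it is hard to do substantially better. The table gives the attainable value of $\log(1/\varepsilon)$ for precision $2^{-b}$, with error measured per coordinate.

| Setting | Bits of each weight | Results |
|---|---|---|
| Every $w$, worst inverse | $b\pm O(1)$ | Proposition 2 |
| Typical $w$, worst inverse | $m(b\pm O(1))$ | Theorems 4, 5 |
| Typical $w$, grid, polynomial time | $\Omega(\min\{mb,(b+\log m)^2\})$ | Theorem 10 |
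| The same, with $b=\lceil m^\alpha\rceil$ | not $b^{2+\theta}$ for any $\theta>0$, if lattice problems are hard | Theorem 12 |

## 2 Related Work

**Eliciting Linear Utilities:** Cutting-plane elicitation goes back at least to polyhedral conjoint analysis [2], and recent work develops it further [3, 4]. Active ranking [5] restricts comparisons to a finite pool, but aims to order the pool rather than to determine the weights. Kane et al. [6] obtain exponential savings from stronger queries, which in our setting would compare two differences. We know of no earlier guarantee for an arbitrary approximate inverse that goes below its precision. Our use of centroid cuts to find a balanced comparison is in the spirit of Kahn and Linial [7].

**Subset Sums and Projections:** Subset sums of random numbers are exponentially dense [8, 9]. This suggests our main theorem for grids, but the proofs use a product structure that a general inverse lacks. We use the Fourier method for projection theorems instead [10, 11]. Mattila and Orponen [12] show that projections of two large sets overlap for a positive measure of directions. We need a quantitative overlap for nearly all directions in high dimension, and obtain it from the Poisson-integral argument behind the Logvinenko–Sereda theorem [13].

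**Number Balancing and Lattices:** The differencing method of Karmarkar and Karp [14] finds a signed sum of $m$ numbers of size $2^{-\Omega(\log^2m)}$. Our learner for coarse grids combines differencing, its analysis by exponential spacings [15], and the standard sequences of measurement theory [16]. Lattice hardness of number balancing is known [17, 18, 19]. In particular, Vafa and Vaikuntanathan [19] prove average-case hardness at $2^{-\log^{3+\theta}m}$. Our hardness proof adapts this line of work, with the digit encoding of [20]. Its new ingredient is that an accurate learner must solve a balancing problem in order to ask its queries.

## 3 Preliminaries

We follow the model of [1]. Let $m\ge2$, and let $\phi:\mathbb R^d\to[0,1]^m$ be known. The weights lie in $\mathcal W=\{w\ge0:\|w\|_1=1\}$. Let $\mu$ be the uniform probability measure on $\mathcal W$. We write $\log$ for the base-2 logarithm.

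**Definition 1 (Inverse of precision $c$).** A map $\tilde\phi^{-1}:[0,1]^m\to\mathbb R^d$ is an *inverse of precision $c$* if $\pi=\phi\circ\tilde\phi^{-1}$ satisfies $\|\pi(z)-z\|_\infty\le c$ for all $z$.

The learner may present only candidates returned by the inverse. Since $\phi$ is known, it sees their exact features. A *query* is therefore a nonzero vector $\Delta=\pi(z')-\pi(z)\in[-1,1]^m$. Its answer is the sign of $w\cdot\Delta$, with ties broken by a coin, and its *margin* is $|w\cdot\Delta|$. Answers are noise-free except in Corollary 8.

The *$k$-grid* is the case in which $\pi$ rounds to $\{0,1/k,\dots,1\}^m$. It has $b=\log(k+1)$ bits per feature and precision $1/(2k)\le 2^{-b}$. Its queries reveal the signs of $w\cdot z$ for integer vectors with $\|z\|_\infty\le k$.

Our main upper bounds use the $\ell_1$ error and our lower bounds use the $\ell_\infty$ error, so both apply to the Euclidean error of [1]. The *success probability* of a learner is $\Pr(\|\hat w-w\|_\infty\le\varepsilon)$ for $w\sim\mu$.

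For a closed convex $V\subseteq\mathcal W$ of positive measure, let $\bar w$ be its centroid and let $g$ be uniform on $V-\bar w$. Define the seminorm $\sigma(\Delta)=(\mathbb E(g\cdot\Delta)^2)^{1/2}$. We use three standard facts.

**Lemma 1 ([21, 22, 23]).**

- (a) Every $g\in V-\bar w$ satisfies $|g\cdot\Delta|\le m\sigma(\Delta)$.
- (b) $\Pr(g\cdot\Delta\ge0)\ge1/e$.
- (c) If $\sigma(\Delta)>0$, the density of $g\cdot\Delta$ is at most $1/\sigma(\Delta)$.

## 4 Query-Efficient Learning

We first ignore running time. We identify what a fixed precision rules out, and then show that the remaining accuracy is attainable.

### 4.1 Limits of a Fixed Precision

In the worst case, the error is governed by the precision.

**Proposition 2.** With any inverse of precision $c\le1/2$, $O(m\log(1/c))$ queries achieve $\|\hat w-w\|_\infty\le3c$ for every $w$. On the $k$-grid, no learner achieves an error $\varepsilon<1/(2k+2)$ with probability above $1/2$ for every $w$.

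*Proof.* The utility difference between $\pi(e_i)$ and $\pi(t\mathbf 1)$ is within $2c$ of $w_i-t$. Bisection on $t$ therefore locates $w_i$ to within $3c$. On the grid, all vectors $(1-t,t,0,\dots,0)$ with $0<t<1/(k+1)$ give the same answers. ∎

Our remaining lower bounds all rest on the fact that an accurate learner must find a near tie.

**Lemma 3.** Let $0<\gamma\le1/m$. For any learner, the probability that it succeeds while all its queries have margin above $\gamma$ is at most $12\varepsilon/\gamma$.

*Proof.* Fix all coins, and let $S$ be the set of $w$ for which this event occurs. Put $h=3\varepsilon(e_1-e_2)$. If $w\in S$ and $1\le j\le\gamma/(6\varepsilon)$, then $w+jh$ gives the same answers as $w$. One output cannot be accurate for both, so $w+jh\notin S$.

The translates $S+jh$ for integers $0\le j\le\gamma/(6\varepsilon)$ are thus disjoint. They lie in the simplex obtained by relaxing $w_2\ge0$ to $w_2\ge-\gamma/2$. Its volume is $(1+\gamma/2)^{m-1}\le2$ times that of $\mathcal W$. ∎

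**Theorem 4.** On the $k$-grid, every learner has success probability at most $18m\sqrt{(3k)^m\varepsilon}$, however many queries it asks.

*Proof.* We claim that $\mu(|w\cdot\Delta|\le\gamma)\le8m\gamma/\|\Delta\|_\infty$ for each $\Delta\neq0$. If $\max_i\Delta_i-\min_i\Delta_i\ge\|\Delta\|_\infty/2$, this follows from Lemma 1(a,c) with $V=\mathcal W$. Otherwise $|w\cdot\Delta|>\|\Delta\|_\infty/2$ on all of $\mathcal W$, and the claim is immediate.

At most $2m(3j)^{m-1}$ queries have $\|\Delta\|_\infty=j/k$. Summing over $j\le k$, some query has margin at most $\gamma$ with probability at most $6m^2(3k)^m\gamma$. We may assume $\varepsilon\le 1$. Apply Lemma 3 with $\gamma=m^{-1}\sqrt{\varepsilon/(3k)^m}$. ∎

### 4.2 Estimating Typical Utility Parameters

We now show that no inverse is substantially worse than the grid. Given $\varepsilon,\delta\in(0,1)$, set

$$\Gamma=3c\,\mathbb Z^m\cap[0,1]^m,\qquad X=\pi(\Gamma),\qquad \tau=\frac{\varepsilon}{8000m},\qquad\rho=\frac\tau m.$$

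Let $n$ be the least positive integer with $(3/4)^n<(\delta\rho/(4n))^m$, so that $n=O(m\log\frac m{\varepsilon\delta})$. Call $\Delta\in X-X$ *useful* for $V$ if

$$\sigma(\Delta)\ge\rho\qquad\text{and}\qquad|\bar w\cdot\Delta|\le\sigma(\Delta)/10 .$$

**Algorithm 1: Active Learning With a Fixed Inverse**

1. Set $V\leftarrow\mathcal W$.
2. While fewer than $n$ queries have been asked and a useful query exists, ask one. Intersect $V$ with the closed halfspace given by the answer.
3. Return the centroid of $V$.

**Theorem 5.** There is an absolute constant $C$ with the following property. For every inverse of precision $c$, Algorithm 1 asks $O(m\log\frac m{\varepsilon\delta})$ queries and achieves $\|\hat w-w\|_1\le\varepsilon$ for all $w$ outside a set of measure at most $\delta+(Cc)^m/\varepsilon$.

The query bound is optimal for $\varepsilon\le1/(4m)$ and constant $\delta$. Indeed, an $\ell_1$ ball of radius $\varepsilon$ has measure at most $(2\varepsilon)^{m-1}$, and each answer carries one bit.

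The difficulty is to show that useful queries exist. The pigeonhole principle supplies near ties, but they may all be orthogonal to the direction in which $V$ is long. We need near ties between prescribed parts of the cube. Let $J=[\frac12-\frac1{128},\frac12+\frac1{128}]$.

**Definition 2 (Good weights).** A vector $v\in\mathcal W$ is *good* if the following holds for every $a\in[\frac14,\frac34]^m$ with $v\cdot a=\frac12$. For at least three quarters of the points $t\in J$, some $x\in X$ satisfies $\|x-a\|_\infty\le\frac1{16}$ and $|v\cdot x-t|\le\tau$.

**Lemma 6.** If $c\le10^{-3}$, all $v$ outside a set of measure at most $(C_1c)^m/\tau$ are good, where $C_1$ is an absolute constant.

The proof is in Appendix A. We cannot assume that the centroid is good, since it is chosen adaptively. The next lemma shows that a good vector anywhere near it is enough.

**Lemma 7.** Let $V$ have $\ell_1$ diameter greater than $\varepsilon$, and let $R=\mathbb E\|g\|_1$. If some good $v$ satisfies $\|v-\bar w\|_1\le R/1000$, then a useful query exists.

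*Proof.* For each sign vector $s$, Lemma 1(c) gives $\sigma(s)\le4\mathbb E|g\cdot s|\le4R$. By Lemma 1(a), the diameter of $V$ is at most $8mR$. Hence $m\rho=\tau\le R/1000$.

Let $X_t=\{x\in X:|v\cdot x-t|\le\tau\}$. For $Y\subseteq X$, put $\operatorname{osc}_Y(g)=\max_{y,y'\in Y}g\cdot(y-y')$, with value $0$ if $Y$ is empty. Fix $g$, let $s$ be its sign vector, and define

$$a^\pm=\tfrac12\mathbf 1\pm\tfrac18\big(s-(v\cdot s)\mathbf 1\big).$$

Both points are admissible in Definition 2. Since $g\cdot\mathbf 1=0$, we have $g\cdot(a^+-a^-)=\|g\|_1/4$. For at least half of the $t\in J$, the set $X_t$ has a point within $1/16$ of each of $a^+$ and $a^-$, and then $\operatorname{osc}_{X_t}(g)\ge\|g\|_1/8$. Averaging over $g$ and $t$, we can fix $t$ with

$$\mathbb E\operatorname{osc}_{X_t}(g)\ge R/16. \tag{1}$$

Let $Y=\{y_1,\dots,y_r\}$ be a maximal subset of $X_t$ whose pairwise $\sigma$-distances are at least $\rho$. Order it so that $\bar w\cdot y_j$ is nondecreasing. Lemma 1(a) gives $\operatorname{osc}_{X_t}\le\operatorname{osc}_Y+2m\rho$. If no difference $y_{j+1}-y_j$ is useful, then

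$$\mathbb E\operatorname{osc}_Y(g)\le\sum_j\sigma(y_{j+1}-y_j)\le10\,\bar w\cdot(y_r-y_1)\le10\big(2\tau+\|v-\bar w\|_1\big).$$

Thus $\mathbb E\operatorname{osc}_{X_t}(g)\le32R/1000$, contradicting (1). ∎

*Proof of Theorem 5.* Taking $C\ge1000$, we may assume $c\le10^{-3}$. Let $w\sim\mu$. Given the answers so far, $w$ is uniform on $V$. The algorithm can fail only by using all $n$ queries, or by stopping earlier at a set of diameter greater than $\varepsilon$.

Consider the first possibility, and put $\kappa=\delta\rho/(2n)$. By Lemma 1(c), all margins exceed $\kappa$ except with probability $n\cdot2\kappa/\rho=\delta$. When they do, $V$ contains $(1-\frac\kappa2)w+\frac\kappa2\mathcal W$, so

$$\mu(V)\ge(\kappa/2)^{m-1}>(3/4)^n.$$

By Lemma 1(b,c), each answer retains at most a fraction $1-1/e+1/10<3/4$ of $V$. So fewer than $n$ queries are asked.

Now let $V$ be a set at which the algorithm stops early with diameter greater than $\varepsilon$. Consider

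$$V'=\{\bar w+g/2000:\ g\in V-\bar w,\ \|g\|_1\le2R\}\subseteq V.$$

By Lemma 7, $V'$ contains no good vector. By Markov's inequality, $\mu(V')\ge2000^{-m}\mu(V)$. Different answer sequences lead to sets $V$ that overlap only in null sets. By Lemma 6, all such stopping sets together have measure at most $2000^m(C_1c)^m/\tau\le(Cc)^m/\varepsilon$. ∎

The guarantee extends to the noise model of [1], where an answer is positive with probability $F(w\cdot\Delta)$ for a symmetric c.d.f. $F$.

**Corollary 8.** Suppose $F(\kappa)>1/2$. The accuracy in Theorem 5 is attained with $O\big(n\log(n/\delta)/(F(\kappa)-\frac12)^2\big)$ noisy queries, except with probability $2\delta+(Cc)^m/\varepsilon$ over $w\sim\mu$ and the noise.

*Proof.* Repeat each query and take the majority. Outside the failure event already counted, all margins in the noise-free run exceed $\kappa$. Hoeffding's inequality then shows that the noisy run reproduces it with probability at least $1-\delta$. ∎

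## 5 Time-Efficient Learning

Algorithm 1 examines exponentially many candidates. We now ask how much of its advantage survives in polynomial time.

### 5.1 Black-Box Inverses

Without structure, polynomially many calls to the inverse gain only $O(\log m)$ bits.

**Theorem 9.** For every integer $k\ge1$ and every learner that calls the inverse at most $T\ge 1$ times, there is an inverse of precision $1/k$ for which the success probability is at most $13T\sqrt{km\varepsilon}$.

*Proof.* Assume $km\varepsilon\le1$, and let $\phi$ be the identity on the cube. Divide the cube into cells of side $1/k$. Let $\pi$ map each cell to an independent uniform point of that cell.

Fix $w$. Since $\|w\|_\infty\ge1/m$, the utility of a newly revealed point has conditional density at most $km$. Hence two distinct revealed points have utilities within $\gamma$ with probability at most $T^2km\gamma$. Apply Lemma 3 with $\gamma=T^{-1}\sqrt{\varepsilon/(km)}$, and fix $\pi$ by averaging. ∎

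### 5.2 Grid Features

On a grid, queries can be added and subtracted. This structure lets us square the number of bits.

**Theorem 10.** Let $m$ exceed an absolute constant, let $b=\log(k+1)$, and let $L=\min\{mb,(b+\log m)^2\}$. There is a deterministic learner on the $k$-grid that runs in time $\operatorname{poly}(m,b)$, asks $O(mL)$ queries, and achieves $\|\hat w-w\|_1\le2^{-\Omega(L)}$ outside a set of measure $O(1/m)$.

*Proof.* Write $w=E/\|E\|_1$, where the $E_i$ are independent standard exponentials. With probability at least $1-m^{-2}$, all are at most $3\ln m$. Appendix B treats $k<m^{100}$, so assume here that $k\ge m^{100}$.

Find the largest coordinate by comparisons, and relabel so that it has index $0$. We estimate the ratios $\beta_i=E_i/E_0\in[0,1]$. Given $E_0\le3\ln m$, they are independent with densities at most $E_0+1\le m$. Set

$$s=\min\{m-1,\lfloor b/10\rfloor\},\qquad M=\lceil2^{b/5}\rceil,\qquad\eta=2^{-\lfloor sb/100\rfloor}.$$

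We claim that, with probability $1-O(1/m)$:

> $(*)$ Every real number is within $\eta$ of $z_0+\sum_{j=1}^sz_j\beta_j$ for some integers $z_0,\dots,z_s$ with $|z_1|,\dots,|z_s|\le M$.

If $\beta_1,\dots,\beta_s$ were uniform, the sums indexed by $\{1\}\times\{1,\dots,M\}^{s-1}$ would be uniform and pairwise independent modulo $1$. By Chebyshev's inequality, they would miss one of the $1/\eta$ consecutive arcs of length $\eta$ with probability at most $\eta^{-2}M^{1-s}$. The true probability is at most $m^s$ times larger, and so is at most $2^{-0.07sb}\le1/m$. This proves the claim.

Suppose we have estimates $\hat\beta_i\in[0,1]$, each with error at most $r\in[\eta,1/2]$. Initially $\hat\beta_i=r=1/2$. Put $K=\lfloor k/4\rfloor$, and consider the lattice

$$\Big\{\Big(z_1,\dots,z_s,\ \tfrac1r\big(z_0+\textstyle\sum_{j=1}^s z_j\hat\beta_j\big)\Big):z\in\mathbb Z^{s+1}\Big\}.$$

For each $i$, property $(*)$ shows that the target $(0,\dots,0,K\hat\beta_i/r)$ is within distance $3sM$ of the lattice. Babai's algorithm [24] approximates the closest vector in dimension $s+1$ within a factor $2^{(s+1)/2}$ in polynomial time. It therefore finds $z$ whose lattice point is within $D=2^{(s+1)/2}\,3sM$ of the target.

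We have $(s+1)D\le6\cdot2^{0.32b}\le K/2$. Hence $Ke_i-(z_0,\dots,z_s,0,\dots,0)$ has entries of size at most $k$, and we may query it. Its answer is the sign of a quantity satisfying

$$\Big|\Big(K\beta_i-z_0-\sum_{j=1}^sz_j\beta_j\Big)-K(\beta_i-\hat\beta_i)\Big|\le(s+1)Dr\le Kr/2.$$

So we learn that $\beta_i\ge\hat\beta_i-r/2$ or that $\beta_i\le\hat\beta_i+r/2$. If the query vector is zero, both hold.

After one query for each $i$, move each estimate by $r/4$ in the indicated direction and clip it to $[0,1]$. All errors are now at most $3r/4$. After $O(sb)$ rounds they are at most $\eta$, and all numbers still have $O(sb)$ bits. Normalizing gives $\|\hat w-w\|_1\le2m\eta=2^{-\Omega(L)}$. ∎

To show that the exponent $2$ is the right one, we use the following reduction. The shortest independent vectors problem (SIVP) asks for $n$ linearly independent vectors of an $n$-dimensional lattice whose maximum length is as small as possible.

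**Theorem 11 ([25]; see [26, Theorem 4.1.2]).** Let $N=\operatorname{poly}(n)$, and let $q\ge B\cdot\operatorname{poly}(n)$ be sufficiently large. Suppose a polynomial-time algorithm, given a uniform $A\in\mathbb Z_q^{n\times N}$, finds with inverse polynomial probability a nonzero integer vector $x$ with $Ax\equiv0\pmod q$ and $\|x\|_2\le B$. Then SIVP can be approximated on all lattices within $B\cdot\operatorname{poly}(n)$ in randomized polynomial time.

It is a standard cryptographic assumption that no polynomial-time algorithm achieves a factor $2^{n^{1-\Omega(1)}}$.

**Theorem 12.** Fix $0<\alpha\le1$ and $\theta>0$, and let $b=\lceil m^\alpha\rceil$ and $k=2^b-1$. Suppose that, for all large $m$, a randomized polynomial-time learner on the $k$-grid has success probability $1/\operatorname{poly}(m)$ at $\varepsilon=2^{-b^{2+\theta}}$. Then SIVP can be approximated within $2^{O(n^{1/(1+\theta)})}$ in randomized polynomial time.

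*Proof.* Given $n$, take the least $m$ with $b^{1+\theta}\ge4n$, and a prime $q\in[2^{2b},2^{3b}]$. Consider a uniform matrix over $\mathbb Z_q$ with $n$ rows and $m-1+n$ columns. Its last $n$ columns are invertible with probability at least $1/4$. In that case row operations bring it to the form $[A\mid I]$, with $A$ uniform.

For $j<m$, let

$$r_j=\sum_{i=1}^nA_{ij}q^{-i}+\xi_j,$$

where $A_{ij}\in\{0,\dots,q-1\}$ and the $\xi_j$ are independent and uniform on $[0,q^{-n})$. The $r_j$ are independent and uniform on $[0,1)$. The lengths of the $m$ intervals into which they cut $[0,1]$ therefore form a vector $w\sim\mu$.

Put $\gamma=1/(kq^n)$ and simulate the learner on $w$. Polynomially many digits of the $r_j$ determine every value $w\cdot\Delta$ to within $\gamma$. They also determine the order of the $r_j$, except with negligible probability. Stop at the first query whose computed margin is at most $2\gamma$. All earlier answers are correct. Since $\varepsilon/\gamma\le2^{-(n-1)b}$, Lemma 3 shows that we stop with inverse polynomial probability.

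We then hold a nonzero integer vector $z$ with $\|z\|_\infty\le k$ and $|z\cdot w|\le3q^{-n}<1$. In particular, $z$ is not a multiple of $\mathbf 1$. Summation by parts gives

$$z\cdot w=z_m+\sum_{j<m}(z_j-z_{j+1})\,r_{(j)}=z_m+y\cdot r,$$

where $y$ is a nonzero integer vector with $\|y\|_\infty\le2k$.

For $1\le i\le n$, the number $q^i\,y\cdot r$ is within $3$ of a multiple of $q$. Also, $q^ir_j$ is congruent modulo $q$ to a number in $[A_{ij},A_{ij}+1)$. Thus $(Ay)_i$ is within $3+\|y\|_1\le3km$ of a multiple of $q$. So $Ay\equiv e\pmod q$ for an integer vector with $\|e\|_\infty\le3km$.

The vector $(y,-e)$ is a nonzero solution of norm at most $B=3km\sqrt{m+n}$. Since $q/B$ is superpolynomial and $b=O(n^{1/(1+\theta)})$, Theorem 11 completes the proof. ∎

For example, take $b=\lceil m^{1/3}\rceil$. The comparisons determine $\Theta(m^{1/3})$ bits of each weight in the worst case and $\Theta(m^{4/3})$ bits typically. Under the lattice assumption, the best exponent attainable in polynomial time is $2/3$.

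## 6 Conclusion

An inverse of fixed precision supports far more accurate estimation than its precision suggests. For typical weights it yields error $O(c)^m$ at essentially no cost in queries, and the real obstacle is the computation needed to find those queries.

Two questions remain for very coarse features. First, Theorem 5 is informative only below an absolute constant precision, which we have not optimized. Second, Theorem 12 does not cover binary features, where we do not know whether $\log^2m$ bits is optimal. The corresponding question for number balancing is left open in [19].

## A: Proof of Lemma 6

We show that, for most $v$, the distribution of utilities in each part of the cube is nearly band-limited. We then show that such a distribution cannot vanish on much of $J$.

Every point of $[\frac18,\frac78]^m$ is within $1.5c$ of $\Gamma$ in $\ell_\infty$, and hence within $2.5c$ of $X$. Applying this to $a+(t-\frac12)\mathbf 1$ shows that every $v$ is good when $\tau>3c$. So assume $\tau\le3c$.

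Consider the $33^m$ cubes $Q$ of side $1/16$ centered at the points of $\frac1{64}\mathbb Z^m\cap[\frac14,\frac34]^m$. For one such cube, let $\nu$ be uniform on $\pi(\Gamma\cap Q)$. Its atoms are $c$-separated in $\ell_\infty$, and their number $N$ satisfies

$$(96c)^{-m}\le N\le(24c)^{-m}.$$

Let $f$ be the density of $v\cdot x+U$, where $x\sim\nu$ and $U$ is independent and uniform on $[-\tau,\tau]$. Its Fourier transform is $\hat f(\lambda)=\hat\nu(\lambda v)\operatorname{sinc}(\lambda\tau)$, where $\operatorname{sinc}y=(\sin y)/y$. Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|\lambda|\le\Lambda:=m/c$.

**Step 1: $f_1$ is usually small.** For any $\xi_0\in\mathbb R^m$, apply Plancherel's identity to

$$\sum_{x\in\operatorname{supp}\nu}e^{-i\xi_0\cdot x}\,\mathbf 1_{x+(-c/2,c/2)^m}.$$

The summands have disjoint supports, so

$$N^2c^{2m}\int|\hat\nu(\xi_0+\xi)|^2\prod_j\operatorname{sinc}^2(c\xi_j/2)\,d\xi=(2\pi)^mNc^m.$$

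Since $2\pi/\operatorname{sinc}^2(1/4)<7$, the average of $|\hat\nu|^2$ over any axis-parallel cube of side $1/c$ is at most $7^m/N$.

For $T\ge\Lambda$, the region $\{\xi\ge0:\|\xi\|_1\le2T\}$ is covered by non-overlapping such cubes contained in $\{\xi\ge0:\|\xi\|_1\le3T\}$. The latter has volume $(3T)^m/m!$. The substitution $\xi=\lambda v$ has $d\xi=\lambda^{m-1}d\lambda\,d\mu(v)/(m-1)!$. Hence

$$\int_T^{2T}\mathbb E_{v\sim\mu}|\hat\nu(\lambda v)|^2\,d\lambda\le21^m\,T/N .$$

Summing over $T=2^j\Lambda$, and using $\sum_TT\min\{1,(T\tau)^{-2}\}\le4/\tau$, gives

$$\mathbb E_{v\sim\mu}\|f_1\|_2^2\le2(2016c)^m/\tau. \tag{2}$$

Let $C_2$ be a large absolute constant, fixed below. By (2), Markov's inequality and a union bound over the cubes,

$$\|f_1\|_2^2\le e^{-C_2m}\quad\text{for every }Q \tag{3}$$

holds for all $v$ outside a set of measure $(C_1c)^m/\tau$.

Fix $v$ satisfying (3) and a point $a$ as in Definition 2. Choose $Q$ with center within $1/128$ of $a$. All atoms of $\nu$ are then within $1/16$ of $a$. It remains to show that $f>0$ on three quarters of $J$.

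**Step 2: $f$ has mass throughout $J$ at scale $c$.** Divide $J$ into intervals $I$ of a common length in $[13c,26c]$. Let $t$ be the midpoint of $I$, and let $y$ be uniform on

$$a+(t-\tfrac12)\mathbf 1+[-\tfrac1{128},\tfrac1{128}]^m.$$

The variable $v\cdot y-t$ is symmetric, unimodal and supported in $[-\frac1{128},\frac1{128}]$. So the points with $|v\cdot y-t|\le c$ have volume at least $128c\cdot64^{-m}$.

Rounding these points to $\Gamma$ keeps them in $Q$, and each point of $\Gamma$ receives volume at most $(3c)^m$. Thus a fraction at least $128c\cdot8^{-m}$ of the atoms satisfy $|v\cdot x-t|\le3.5c$. As $\tau\le3c$, we obtain

$$\int_If\ge2\cdot8^{-m}|I|.$$

Call $I$ *regular* if $|f_0(t_I)|\ge8^{-m}$ for some $t_I\in I$. Otherwise $\int_If_1\ge8^{-m}|I|$, and so $\int_If_1^2\ge64^{-m}|I|$. By (3), for large $C_2$ the irregular intervals have total length at most $|J|/12$.

**Step 3: $f_0$ is rarely small on regular intervals.** The function $f_0$ is entire, and $e^{\pm i\Lambda z}f_0(z)$ are bounded in the upper and lower half-planes respectively. The Poisson inequality for bounded analytic functions [27, Chapter II] gives, for $y\ne0$,

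$$\ln|f_0(x+iy)|\le\Lambda|y|+\frac1\pi\int\frac{|y|\,\ln|f_0(t)|}{(x-t)^2+y^2}\,dt .$$

Average this over the disk of radius $c$ about $t_I$. By subharmonicity and $\Lambda c=m$,

$$-m\ln8\le m+\int P(t-t_I)\ln|f_0(t)|\,dt. \tag{4}$$

Here the averaged kernel $P(s)$ lies between two positive absolute multiples of $c/(c^2+s^2)$. In particular, $cP(t-t_I)=\Omega(1)$ on $I$, and $\sum_IcP(t-t_I)=O(1)$ everywhere.

Write $\ln=\ln^+-\ln^-$. Since $\ln^+|f_0|\le(|f_0|-1)^+\le f+f_1^2$, we have $\int\ln^+|f_0|\le2$. Multiply (4) by $c$ and sum over the at most $1/c$ regular intervals. This yields

$$\sum_{I\text{ regular}}\int_I\ln^-|f_0|=O(m),$$

with a constant independent of $C_2$. By Markov's inequality, there is an absolute $C_3$ such that $|f_0|\ge e^{-C_3m}$ on the regular intervals, outside a set of length $|J|/12$.

At any remaining point with $f=0$, we have $|f_1|\ge e^{-C_3m}$. By (3), such points have total length at most $e^{(2C_3-C_2)m}\le|J|/12$ once $C_2$ is large. The three exceptional sets cover at most a quarter of $J$. ∎

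## B: Proof of Theorem 10 for Coarse Grids

Here $k<m^{100}$, so $L=\Theta(\log^2m)$. We use only binary features. A *bundle* is a vector $z\in\{-1,0,1\}^m$, and its *value* is $z\cdot E$. We can query the sign of any signed sum of bundles with disjoint supports. Put $H=\lfloor(\log^2m)/100\rfloor$ and $\eta=2^{-H}$. We first build bundles of prescribed magnitudes, then use them to copy other bundles, and finally assemble a ruler.

**Step 1: Pieces.** Fix an integer $0\le\ell\le H$. From at most $\sqrt m$ fresh coordinates we build a *piece of level $\ell$*. This is a bundle whose value, given the answers used to build it, is exponential with rate in $[2^\ell,2^{\ell+3}]$.

We use the following consequence of memorylessness. Given the order of independent exponentials, the gaps between consecutive values are independent exponentials. The rate of each gap is the sum of the rates of the variables above it.

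Maintain $N$ disjoint bundles whose values are conditionally independent exponentials with known rates in $[\lambda,2\lambda]$. Initially they are single coordinates, $\lambda=1$, and $N$ is the largest power of $8$ not exceeding $\sqrt m$.

While $N\lambda\le2^{\ell+1}$, sort the bundles, pair the lowest $N/4$ consecutively, and keep the $N/8$ positive differences. Let $\lambda'$ be the total rate of the highest $3N/4$ bundles, so that $\frac34N\lambda\le\lambda'\le\frac32N\lambda$. The new rates lie in $[\lambda',\lambda'+N\lambda/2]\subseteq[\lambda',2\lambda']$, and we continue with $\lambda'$.

During the first $(\log m)/13$ rounds we have $N\ge m^{1/4}$, so each round multiplies $\lambda$ by at least $\frac34m^{1/4}$. Since $\ell\le H$, the loop ends within these rounds. At that point $\lambda\le3\cdot2^\ell$ and $2^\ell/\lambda<N/2$.

Now sort $\lceil2^\ell/\lambda\rceil+1$ of the bundles and take the difference of the lowest two. Its rate is in the required range. Call the piece *proper* if its value lies in $[2^{-\ell-1},2^{-\ell}]$. This has probability at least $e^{-4}-e^{-8}>1/100$.

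**Step 2: Copies.** A *kit* consists of $\lceil\log^2m\rceil$ pieces of each level, all built from distinct coordinates. By a Chernoff bound, except with probability $m^{-\omega(1)}$, every level has at least $6\ln m$ proper pieces.

Given a bundle disjoint from the kit with value $y\in[0,3\ln m]$, scan the kit in increasing order of level. Add a piece to a running sum whenever the sum stays at most $y$.

After level $\ell$, the shortfall is at most $2^{-\ell}$. Otherwise every proper piece of that level would have been added, and their total is at least the shortfall before that level. We thus obtain a *copy*, supported in the kit, with value in $[y-\eta,y]$.

**Step 3: A ruler.** Build $H$ kits and one further piece $B_0$ of level $\lfloor H/2\rfloor$. These use $\sqrt m\operatorname{polylog}m$ coordinates, so they fit in the first third of the coordinates. We use the same symbol for a bundle and its value. With probability $1-O(\eta^{1/6})$, we have $\eta^{2/3}\le B_0\le\eta^{1/3}$.

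Using a new kit each time, make a copy $B_j'$ of $B_j$ and set $B_{j+1}=B_j+B_j'$. By induction,

$$2^j(B_0-\eta)+\eta\le B_j\le2^jB_0,\qquad2^j(B_0-\eta)\le B_j'\le2^jB_0 .$$

Stop at the first $h$ for which $B_h$ is at least the largest coordinate outside the first third. Since $\max_iE_i\le3\ln m$, all these copies are valid and $h\le H$.

The copies have disjoint supports. Binary expansion therefore gives, for each integer $0\le q<2^h$, a bundle with value in $[q(B_0-\eta),qB_0]$. For $q=2^h$, use $B_h$. For each coordinate $i$ outside the first third, bisection with at most $H$ queries finds $q_i$ with

$$q_i(B_0-\eta)\le E_i\le(q_i+1)B_0.$$

Hence $|E_i-q_iB_0|=O(\eta^{1/3}\log m)$.

Let $S$ be the sum of the $E_i$ over the last third. It is at least $1$ except with exponentially small probability. Dividing $q_i$ by the sum of the $q_j$ over the last third estimates $E_i/S$ to within $\operatorname{poly}(m)\,\eta^{1/3}$.

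Repeat the construction with the ruler in the second third, to cover the remaining coordinates. A union bound over the two runs gives failure probability $O(1/m)$. Normalizing yields

$$\|\hat w-w\|_1\le\operatorname{poly}(m)\,\eta^{1/3}=2^{-\Omega(\log^2m)}.$$

The procedure takes polynomial time and asks $O(mH)=O(mL)$ queries. ∎
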